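# Multivariate Spatial U-Quantiles: Sharp Bahadur-Kiefer Rates and Exact Laws on Compact Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou and Serfling bounded the Bahadur-Kiefer remainder of spatial U-quantiles in $\mathbb R^d$, almost surely and uniformly over compact index sets, by $O(n^{-1}\log n)$ for $d\ge3$ and $O(n^{-1}(\log n)^{3/2})$ for $d=2$. Under their density and smoothness assumptions, or under weaker small-ball conditions, we reduce these rates to $n^{-1}\log\log n$ and $n^{-1}\log n\,(\log\log n)^{1/2}$. Neither can be improved in general. For $d\ge3$ and no further assumption, we find the almost sure limit set of the normalized remainder process. For $d\le2$ we prove an analogue of Kiefer's uniform law, with explicit limit distribution and iterated logarithm constant. This last result requires a regular index set, such as a disc or a circle, and a continuity condition on ties between kernel evaluations. In the plane the constant comes from the maximum of a logarithmically correlated field. Applications include Hodges-Lehmann, Theil-Sen and dispersion estimators.

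*AMS Subject Classification:* Primary 62G30; Secondary 60F15, 60G70.

*Key words and phrases:* spatial quantiles; U-processes; Bahadur-Kiefer representation; law of the iterated logarithm; log-correlated fields.

## 1 Introduction and preliminaries

To first order a sample quantile is an average, and Bahadur-Kiefer theory measures the error in this approximation. On the line the error is known exactly, both at a fixed level and uniformly over levels (Bahadur, 1966, Kiefer, 1967, 1970). For the multivariate *spatial* quantiles, upper bounds were obtained by Koltchinskii (1994a) and Chaudhuri (1996).

A second line of work concerns *U-quantiles*, the quantiles of the values taken by a kernel on all $m$-tuples from a sample (Dehling, Denker and Philipp, 1987, Choudhury and Serfling, 1988, Arcones, 1996). Vector-valued kernels were treated at a fixed index by Chaudhuri (1992) and Bose (1998). Zhou and Serfling (2008) joined the two lines, introducing spatial U-quantiles and extending Koltchinskii's uniform bounds to them.

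Here we replace those uniform bounds by sharp ones (Theorem 1.1) and then by exact laws (Theorems 1.2 and 1.3). The remainder has two regimes. In the *smooth* regime it is asymptotically a quadratic function of the empirical process. Under the assumptions of Zhou and Serfling, this covers every kernel when $d\ge3$. In the *rough* regime, which occurs for $d\le2$, it is governed by the chance that two kernel evaluations sharing one observation are equal.

After giving the background we state the three theorems. Examples follow in Section 2 and proofs in Section 3. The Appendix contains the U-process inequalities that we need, together with a result on maxima of log-correlated empirical fields (Theorem A.1).

### 1.1 The spatial U-quantile function and its inverse

Let $X,X_1,X_2,\dots$ be i.i.d. with law $P$ on a measurable space. Let $h(x_1,\dots,x_m)$ be a measurable $\mathbb R^d$-valued kernel, not necessarily symmetric. Write $H$ for the law of $h(X_1,\dots,X_m)$, and $H_n$ for the empirical law of $h(X_{i_1},\dots,X_{i_m})$ over ordered $m$-tuples of distinct indices in $\{1,\dots,n\}$.

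We use $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|_M$ for the supremum over $M$, $B(y,r)$ for closed balls, and $\mu(g)$ for $\int g\,d\mu$. With $S(x)=x/|x|$ and $S(0)=0$, put
$$G(y)=H(S(y-\cdot)),\qquad G_n(y)=H_n(S(y-\cdot)),\qquad \alpha_n=G_n-G .$$
Fix an open set $\mathbb V\subset\mathbb R^d$. Our basic conditions are as follows, where $\gamma\ge1$.

**(A$_\gamma$)** For each compact $M\subset\mathbb V$, $\ \sup_{y\in M,\,r>0}r^{-\gamma}H(B(y,r))<\infty$.

**(B)** $G$ is differentiable in $\mathbb V$, and $D=\nabla G$ is nonsingular and locally Lipschitz there.

Condition (A$_d$) says that $H$ has a locally bounded density in $\mathbb V$. The assumptions of Zhou and Serfling imply (A$_d$) and (B), nonsingularity being implicit there when $d=1$. If $\gamma>2$ and $H$ is not concentrated on a line, then (A$_\gamma$) already implies (B) and $G\in C^2(\mathbb V)$; see Lemma 3.1.

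The vector $G(y)$ is a subgradient of the convex function $\int(|y-z|-|z|)\,dH(z)$. Hence, under (A$_\gamma$) and (B), $D$ is symmetric and positive definite, and $G$ is a diffeomorphism of $\mathbb V$ onto an open subset $\mathbb W$ of the open unit ball. Its inverse $Q$ is the *spatial U-quantile function*. The sample version $Q_n(u)$ is any minimizer of $\int|y-z|\,dH_n(z)-\langle u,y\rangle$. For nonempty compact $K\subset\mathbb W$ we study
$$R_n(u)=Q_n(u)-Q(u)+D(Q(u))^{-1}\alpha_n(Q(u)),\qquad \Delta_n(K)=\|R_n\|_K. \tag{1}$$
We also write $Z_n=n^{1/2}(Q_n-Q)$. Outer probability $\Pr^*$ is used where measurability is in question.

### 1.2 Bahadur-Kiefer laws for spatial U-quantiles

#### 1.2.1 Kiefer's univariate law

For ordinary quantiles of a uniform sample on $(0,1)$, with suprema over all levels, Kiefer (1970) proved that
$$\frac{n^{3/4}\Delta_n}{(\log n)^{1/2}\|Z_n\|^{1/2}}\xrightarrow{p}1,\qquad \limsup_n\frac{n^{3/4}\Delta_n}{(\log n)^{1/2}(\log\log n)^{1/4}}=2^{-1/4}\ \text{ a.s.} \tag{2}$$
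See also Deheuvels and Mason (1990). Recently Ahidar-Coutrix (2026) extended these laws to quantiles of projections, for continuous positive bounded densities on bounded domains. There the rates remain those of (2), while the constants depend on the dimension of the family of directions.

#### 1.2.2 Known results for spatial quantiles and U-quantiles

The exponential inequalities of Koltchinskii (1994a) for $m=1$, and of Zhou and Serfling (2008, Theorem 1.1) for general $m$, give almost surely
$$\Delta_n(K)=\begin{cases}O(n^{-1}\log n),&d\ge3,\\ O(n^{-1}(\log n)^{3/2}),&d=2,\\ O(n^{-3/4}\log n),&d=1.\end{cases}\tag{3}$$
The exact results known to us concern a *single* index. For $m=1$, Koltchinskii (1994b) identified the distributional orders $n^{-1}$ for $d\ge3$ and $n^{-1}(\log n)^{1/2}$ for $d=2$. Exact pointwise laws are given by Arcones and Mason (1997) for M-estimators and by Arcones (1998) for the planar spatial median. For $d=1$, Arcones (1996) discovered that the pointwise order for a U-quantile depends on the local variance of the first Hoeffding projection. That idea lies behind conditions (C) and (D) below.

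#### 1.2.3 Sharp rates and exact laws

For $1\le t\le n$ define
$$\delta_n(t)=\begin{cases}t/n,&\gamma>2,\\ n^{-1}\{t\,(t+\log n)\log(en/t)\}^{1/2},&\gamma=2,\\ (t/n)^{\gamma/4}\{(t+\log n)/n\}^{1/2},&1\le\gamma<2.\end{cases}$$

**Theorem 1.1** *Assume* (A$_\gamma$) *and* (B)*. For each compact $K\subset\mathbb W$ there are $\beta_1,\beta_2,\beta_3>0$ such that*
$$\Pr{}^*\Big\{\sup_{k\ge n}\Delta_k(K)>\beta_2\,\delta_n(t)\Big\}\le\beta_1e^{-t},\qquad 1\le t\le\beta_3n. \tag{4}$$
*Consequently $\Delta_n(K)=O(\delta_n(\log\log n))$ almost surely. In particular,*
$$\Delta_n(K)=\begin{cases}O(n^{-1}\log\log n),&\gamma>2,\\ O(n^{-1}\log n\,(\log\log n)^{1/2}),&\gamma=2,\\ O(n^{-3/4}(\log n)^{1/2}(\log\log n)^{1/4}),&\gamma=1.\end{cases}\tag{5}$$

With $\gamma=d$ this improves each line of (3). The inequality of Zhou and Serfling starts only at $t$ of order $\log n$. It is printed with no upper limit on $t$, but some such limit is needed. Indeed, a Cauchy sample lies entirely beyond $z$ with probability at least $(c/z)^n$, so for fixed $n$ the tail of $\Delta_n(K)$ is not exponential.

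For the exact laws, let $H_x$ be the law of $h(X_1,\dots,X_m)$ when one argument, in a uniformly chosen position, is replaced by $x$. Given $X$, let $Y$ and $Y'$ be independent with law $H_X$. Thus $Y,Y'$ are two kernel evaluations sharing one observation, and each has law $H$. The smooth regime is described by

**(C)** There is $\gamma'>2$ such that, for each compact $M\subset\mathbb V$,
$$\sup_{y\in M,\,r>0}r^{-\gamma'}\Pr\{Y,Y'\in B(y,r)\}<\infty .$$

Clearly (A$_{\gamma'}$) implies (C). Conversely, (C) implies (A$_{\gamma'/2}$) by Jensen's inequality.

Let $\mathcal B=\{\phi\in L^2(P):E\phi(X)=0,\ E\phi(X)^2\le1\}$. For $\phi\in\mathcal B$ and $y=Q(u)$ put
$$A_\phi(y)=m\,E\{\phi(X)S(y-Y)\},\qquad q_\phi(u)=-D(y)^{-1}A_\phi(y),$$
$$\mathcal R_\phi(u)=-D(y)^{-1}\Big\{\nabla A_\phi(y)\,q_\phi(u)+\tfrac12\nabla^2G(y)[q_\phi(u),q_\phi(u)]\Big\}.$$
Under (C), $A_\phi$ is continuously differentiable in $\mathbb V$ (Lemma A.4).

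**Theorem 1.2** *Assume* (B) *and* (C)*, and let $K\subset\mathbb W$ be compact. Then $\Delta_n(K)=O(n^{-1}\log\log n)$ almost surely. If also $G\in C^2(\mathbb V)$, then almost surely $nR_n/(2\log\log n)$ is relatively compact in $\ell^\infty(K)$ with limit set $\{\mathcal R_\phi:\phi\in\mathcal B\}$. Hence*
$$\limsup_n\frac{n\,\Delta_n(K)}{2\log\log n}=\sup_{\phi\in\mathcal B}\|\mathcal R_\phi\|_K\quad\text{a.s.} \tag{6}$$
*All these hypotheses hold if $H$ is not concentrated on a line and satisfies* (A$_\gamma$) *with $\gamma>2$. In particular they hold for $d\ge3$ whenever $H$ has a locally bounded density.*

Remark A gives a criterion for the constant in (6) to be positive.

Now let $d\in\{1,2\}$ and assume (A$_d$). For $\varepsilon\ge0$ let $\tau_\varepsilon$ be the density in $\mathbb V$ of the measure $\Pr\{Y\in\cdot\,,\ |Y-Y'|\le\varepsilon\}$. We call $\tau=\tau_0$ the *tie density*. One always has $\tau_\varepsilon\downarrow\tau$ almost everywhere as $\varepsilon\downarrow0$. We ask for a uniform version of this:

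**(D)** $\tau$ is continuous in $\mathbb V$, and $\operatorname{ess\,sup}_M(\tau_\varepsilon-\tau)\to0$ as $\varepsilon\downarrow0$ for each compact $M\subset\mathbb V$.

For $m=1$, (D) only says that the density of $H$ is continuous in $\mathbb V$.

Call $K$ *$s$-regular*, where $0<s\le d$, if for some $c>0$, all $u\in K$ and all $0<\rho\le r\le1$, the largest $\rho$-separated subset of $K\cap B(u,r)$ has between $c(r/\rho)^s$ and $c^{-1}(r/\rho)^s$ points. Discs are $2$-regular, and circles and intervals are $1$-regular.

With $y=Q(u)$ and $a\in\mathbb R^d$, define
$$\begin{aligned}
d=2:\quad& b_n=\log n,&& \Gamma(u,a)=m\Big\{\frac{\pi s\,\tau(y)}8\,\big|D(y)^{-1}(|a|^2I+2aa^\top)D(y)^{-1}\big|\Big\}^{1/2};\\
d=1:\quad& b_n=n^{1/4}(\log n)^{1/2},&& \Gamma(u,a)=2m\{s\,\tau(y)|a|\}^{1/2}/D(y).
\end{aligned}$$
Let $Z$ be the centered Gaussian process with the covariance of $u\mapsto mD(Q(u))^{-1}H_X(S(Q(u)-\cdot))$. Let $\Sigma(u)$ be the covariance matrix of $Z(u)$.

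**Theorem 1.3** *Let $d\in\{1,2\}$, assume* (A$_d$)*,* (B) *and* (D)*, and let $K\subset\mathbb W$ be compact and $s$-regular. Then almost surely*
$$\frac{n\,\Delta_n(K)}{b_n}=\sup_{u\in K}\Gamma(u,Z_n(u))+o\big(1+\|Z_n\|_K^{d/2}\big). \tag{7}$$
*Moreover,*
$$\frac{n\,\Delta_n(K)}{b_n}\xrightarrow{d}\sup_{u\in K}\Gamma(u,Z(u)), \tag{8}$$
$$\limsup_n\frac{n\,\Delta_n(K)}{b_n(2\log\log n)^{d/4}}=\sup_{u\in K}\ \sup_{|w|\le1}\Gamma\big(u,\Sigma(u)^{1/2}w\big)\quad\text{a.s.} \tag{9}$$

The limits in (8) and (9) are positive if $\tau(Q(u))\Sigma(u)\ne0$ for some $u\in K$. Otherwise they vanish, and the theorem gives only a little-$o$ bound. We note three general consequences.

- *The cost of uniformity.* For $\gamma>2$, (4) gives $\Delta_n(K)=O_p(n^{-1})$, with no logarithmic loss. In the plane, a positive limit in (8) means that the exact order is $n^{-1}\log n$, against the pointwise order $n^{-1}(\log n)^{1/2}$ for $m=1$.
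- *A planar form of Kiefer's ratio law.* When the limit in (8) is positive, the ratio of $n\Delta_n(K)/\log n$ to $\sup_K\Gamma(u,Z_n(u))$ tends to 1 in probability.
- *Regions and contours.* Theorem 1.3 covers both the central regions $\{|u|\le c\}$ and their boundary circles. The corresponding functions $\Gamma$ differ by the factor $\sqrt2$.

## 2 Examples and applications

**Remark A** *Positivity of the constant in* (6). Let $d\ge2$ and assume all hypotheses of Theorem 1.2. The constant is positive if, for some $y=Q(u)$ with $u\in K$, the $d+2$ functions of $x$
$$1,\qquad\text{the coordinates of }H_x(S(y-\cdot)),\qquad H_x(|y-\cdot|^{-1}) \tag{10}$$
are linearly independent in $L^2(P)$.

To see this, note that Lemma A.4 gives $\operatorname{tr}\nabla A_\phi(y)=m(d-1)E\{\phi(X)|y-Y|^{-1}\}$. So some centered $\phi$ has $A_\phi(y)=0$ and $\nabla A_\phi(y)\ne0$. For centered $\psi$,
$$\mathcal R_{\phi+\psi}(u)-\mathcal R_\psi(u)=-D(y)^{-1}\nabla A_\phi(y)\,q_\psi(u),$$
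and $q_\psi(u)$ ranges over $\mathbb R^d$. Thus the quadratic map $\phi\mapsto\mathcal R_\phi(u)$ is not identically zero. ■

**Example A** *Ordinary spatial quantiles.* Let $m=1$ and $h(x)=x$, and let $P$ have a locally bounded density $f$. A nontrivial linear combination of $1$, $S(y-x)$ and $|y-x|^{-1}$ vanishes only on a Lebesgue null set when $d\ge2$, as polar coordinates show. So for $d\ge3$ the constant in (6) is positive for every $K$.

For $d=2$ we have $\tau=f$, and by Lemma 3.1 Theorem 1.3 applies whenever $f$ is locally Hölder. Its limits are positive if $f$ does not vanish identically on $Q(K)$.

For the uniform law on $(0,1)$ and an interval $K$ containing 0, we have $\Gamma(u,a)=|a|^{1/2}$ and $\max\Sigma=1/4$. Then (9) returns the constant in (2). Thus all three rates in (5) are attained. ■

**Example B** *Generalized Hodges-Lehmann quantiles.* Let $h=(x_1+\dots+x_m)/m$ with $m,d\ge2$, and let $P$ have a bounded density. If $d=2$, assume that this density is Hölder continuous. The laws $H_x$ have uniformly bounded densities, so (C) holds with $\gamma'=2d$. By Lemma 3.1, Theorem 1.2 applies in full.

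Suppose also that $P$ has full support. The functions (10) are continuous in $x$ and tend to $1,\,w,\,0$ as $x\to\infty$ in the direction $-w$, for each unit vector $w$. They are therefore linearly independent. Hence the exact order is $n^{-1}\log\log n$ *even in the plane*, in contrast with Example A. ■

**Example C** *Theil-Sen regression.* For a linear model with $p\ge2$ regressors, the kernel of Zhou and Serfling solves the $p$ equations formed by differencing $p$ disjoint pairs of observations. Thus $h=\beta+\mathsf Z^{-1}\epsilon$, where the rows of $\mathsf Z$ are regressor differences and $\epsilon$ is the vector of error differences.

Suppose that the errors have a bounded density and are independent of the regressors, that the regressors have finite second moments, and that $\det\mathsf Z\ne0$ almost surely. Given one observation and all regressors, $h$ has a density bounded by $C|\det\mathsf Z|$. By Hadamard's inequality, $H_x$ then has a density bounded by $C(1+|z|)$, where $z$ is the regressor in $x$. So (A$_p$) and (C) hold, with $\gamma'=2p$. Theorem 1.2 applies in full for $p\ge3$. For $p=2$ it gives the rate $n^{-1}\log\log n$ under (B). ■

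**Example D** *Robust dispersion.* Let $h(x_1,x_2)=(x_1-x_2)(x_1-x_2)^\top/2$, with values in the symmetric $p\times p$ matrices under the Frobenius norm. Let $P$ have a bounded density on $\mathbb R^p$, $p\ge3$. Here $H$ is carried by matrices of rank one and has no density, so the theorem of Zhou and Serfling does not apply.

Take $\mathbb V$ to be the set of nonzero symmetric matrices. Since $|xx^\top-zz^\top|^2\ge|x-z|^2|x+z|^2/2$, the set $\{x:xx^\top/2\in B(y,r)\}$ lies in two balls of radius $Cr$, for small $r$ and locally uniformly in $y\ne0$. Hence (A$_p$) holds. Theorem 1.1 applies with $\delta_n(t)=t/n$, and Theorem 1.2 applies in full. ■

## 3 Proofs of Theorems 1.1–1.3

Put $M_0=Q(K)$. Choose $r_0\in(0,1]$ so that the closed $r_0$-neighborhood $M$ of $M_0$ lies in $\mathbb V$. Constants $C$ may change from line to line and do not depend on $n$ or $t$. Let $\ell_n=(2n^{-1}\log\log n)^{1/2}$.

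We decompose the sign function by scales. Fix a smooth $\chi$ with $1_{B(0,1/2)}\le\chi\le1_{B(0,1)}$, and set
$$S_J(x)=S(x)\{1-\chi(2^Jx)\},\qquad S^{(0)}=S_0,\qquad S^{(j)}=S_j-S_{j-1}\quad(j\ge1).$$
Then $|S-S_J|\le1_{B(0,2^{-J})}$ and $|\nabla S_J(x)|\le C/|x|$. Each $S^{(j)}$ is smooth, with $|\nabla^lS^{(j)}|\le C_l2^{jl}$, and for $j\ge1$ it is supported in $B(0,2^{1-j})$. We also use the elementary bound
$$|S(x+\delta)-S(x)|\le2\min(1,|\delta|/|x|). \tag{11}$$
The first Hoeffding projection of $H_n$ is described by $\hat H_n=n^{-1}\sum_{i\le n}H_{X_i}$. Put
$$\hat\alpha_n(y)=m(\hat H_n-H)(S(y-\cdot)),\qquad \hat\alpha_{n,J}(y)=m(\hat H_n-H)(S_J(y-\cdot)).$$

**Lemma 3.1** *Suppose that $H$ is not concentrated on a line. Assume either* (A$_\gamma$) *with $\gamma>2$, or that $d=2$ and $H$ has a locally Hölder density in $\mathbb V$. Then $G\in C^2(\mathbb V)$ and* (B) *holds.*

**Proof.** We have $G(y)=\sum_jH(S^{(j)}(y-\cdot))$. Locally uniformly, the $l$th derivative of the $j$th term is $O(2^{j(l-\gamma)})$. In the first case this is summable for $l\le2$.

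In the second case $\gamma=2$, and only $l=2$ needs attention. Since $\int\nabla^2S^{(j)}=0$ for $j\ge1$, we may subtract from the density its value at $y$. This gives the summable bound $O(2^{-j\epsilon})$, where $\epsilon$ is the Hölder exponent.

Finally, dominated convergence gives $D(y)=H(\nabla S(y-\cdot))$, where $\nabla S(x)=|x|^{-1}(I-S(x)S(x)^\top)$. This is singular only if $H$ is carried by a line through $y$. ■

**Lemma 3.2** *Assume* (A$_\gamma$) *and* (B)*, and let $D\ge\mu I$ on $M$, with $\mu>0$. Suppose that $\|\alpha_n\|_M<\mu r$ for some $r\le r_0$. Then for all $u\in K$ the points $y=Q(u)$ and $\hat y=Q_n(u)$ satisfy $|\hat y-y|\le r$ and*
$$D(y)R_n(u)=-\{\alpha_n(\hat y)-\alpha_n(y)\}-\{G(\hat y)-G(y)-D(y)(\hat y-y)\}+\{G_n(\hat y)-u\}. \tag{12}$$
*Moreover $|G_n(\hat y)-u|\le H_n(\{\hat y\})$.*

**Proof.** The subdifferential of the sample objective at $z$ is the ball with center $G_n(z)-u$ and radius $H_n(\{z\})$. It contains 0 at $z=\hat y$, which gives the last claim.

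For any unit vector $w$,
$$\langle G_n(y+rw)-u,w\rangle\ge\mu r-\|\alpha_n\|_M>0 .$$
Monotonicity of the subdifferential therefore excludes $\hat y=y+r'w$ with $r'>r$. Identity (12) follows from (1) and $G(y)=u$. ■

Kernel evaluations can coincide even when $H$ has a density, as they do for $h=\max(x_1,x_2)$. We therefore bound the atoms of $H_n$ probabilistically.

**Proof of Theorem 1.1.** All bounds below hold simultaneously for $k\ge n$, outside an event of probability at most $Ce^{-t}$. By Lemma A.2(e), Lemma 3.2 applies at every sample size $k\ge n$ with $r=C_1(t/n)^{1/2}$, $C_1\ge1$, provided that $\beta_3$ is small.

The second term in (12) is at most $Ct/n$ by (B). So is the third, by Lemma A.2(a). Since $t/n\le C\delta_n(t)$, it remains to treat the first term.

Let $\sigma^2(r)$ be as in (A.2). If $\gamma\le2$, or if $t\ge\log n$, then $(t+\log n)/n\le C\sigma^2(r)$. For $\gamma=2$ this uses the fact that $t\log(en/t)$ increases on $[1,n]$. In these cases Lemma A.2(c) bounds the first term by
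$$C\sigma(r)\{(t+\log n)/n\}^{1/2}\le C\delta_n(t).$$

Now let $\gamma>2$ and $t<\log n$. Fix $\beta\in(1/\gamma,1/2)$, put $J=\lceil\beta\log_2n\rceil$, and write $S=S_J+(S-S_J)$. By Lemma A.2(a), $S-S_J$ contributes at most $C/n$. By the mean value theorem and Lemma A.2(d), $S_J$ contributes at most
$$Cr\sum_{j\le J}\Big\{2^{j(1-\gamma/2)}\Big(\frac{t+j}n\Big)^{1/2}+2^j\,\frac{t+j}n\Big\}\le Cr\{(t/n)^{1/2}+n^{\beta-1}\log n\}\le\frac{Ct}n .$$
This proves (4). The almost sure bound follows from the Borel-Cantelli lemma with $n=2^i$ and $t=2\log i$. ■

The same choice of $n$ and $t$, together with Lemma A.2(a) at $t=2\log n$, shows that almost surely
$$\|Q_n-Q\|_K=O(\ell_n),\qquad \sup_{u\in K}|G_n(Q_n(u))-u|=O(n^{-1}). \tag{13}$$

**Proof of Theorem 1.2.** All statements hold almost surely and uniformly in $u\in K$. Write $y=Q(u)$ and $\hat y=Q_n(u)$. Since (C) implies (A$_{\gamma'/2}$), Theorem 1.1 gives
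$$\hat y-y=-D(y)^{-1}\alpha_n(y)+o(\ell_n).$$
Let $J_n$ be as in Lemma A.4. By (13) and Lemmas A.3 and A.4(b),
$$\begin{aligned}\alpha_n(\hat y)-\alpha_n(y)&=\hat\alpha_{n,J_n}(\hat y)-\hat\alpha_{n,J_n}(y)+O(n^{-1})\\&=\nabla\hat\alpha_{n,J_n}(y)(\hat y-y)+o(\ell_n^2).\end{aligned}$$
The last step uses that the continuous functions $\nabla\hat\alpha_{n,J_n}/\ell_n$ form a relatively compact, hence bounded and equicontinuous, sequence on $M$. Inserting this into (12) and using (B) and (13) gives $\Delta_n(K)=O(\ell_n^2)$.

If $G\in C^2(\mathbb V)$, Taylor's formula in (12) gives more precisely
$$\ell_n^{-2}R_n(u)=-D(y)^{-1}\Big\{\ell_n^{-1}\nabla\hat\alpha_{n,J_n}(y)\,q_n+\tfrac12\nabla^2G(y)[q_n,q_n]\Big\}+o(1),$$
where $q_n=-\ell_n^{-1}D(y)^{-1}\alpha_n(y)$. The main term is a fixed continuous function of $\ell_n^{-1}(\alpha_n,\nabla\hat\alpha_{n,J_n})$ in the uniform norm. Lemma A.4(b) now yields the limit set and (6). The final assertions of the theorem follow from Lemma 3.1. ■

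**Proof of Theorem 1.3.** By Theorem 1.1 and Lemma A.4(a), $Z_n$ converges weakly to $Z$ in $\ell^\infty(K)$. Also $Z_n/(2\log\log n)^{1/2}$ is almost surely relatively compact with limit set $\{q_\phi:\phi\in\mathcal B\}$, and $\{q_\phi(u):\phi\in\mathcal B\}=\Sigma(u)^{1/2}B(0,1)$. The function $\Gamma$ is continuous, and homogeneous of degree $d/2$ in $a$. Hence (8) and (9) follow from (7), which we now prove.

The set $M_0$ is $s$-regular, since $Q$ is bi-Lipschitz on $K$. Let $\bar n$ be the largest power of 2 not exceeding $n$, and put
$$r_n=\bar n^{-1/2}/\log\bar n,\qquad\rho_n=(\log\bar n)^{-4},\qquad\kappa(y)=m\{s\,\tau(y)\}^{1/2}. \tag{14}$$
Let $\mathcal T_n$ be a maximal $r_n$-separated subset of $M_0$, depending only on $\bar n$. Define
$$T_n(y,a)=n\{\alpha_n(y+n^{-1/2}a)-\alpha_n(y)\}.$$
All estimates below are almost sure and uniform in the variables shown.

*Step 1: Freezing the displacement.* Let $\omega_n$ be the modulus of continuity of $\alpha_n$ on $M$. Apply Lemma A.2(c) with $t=2\log n$. For $d=1$ it gives $n\omega_n(2r_n)=O(n^{1/4})$. For $d=2$, with $\lambda=\frac14\log\log n$, it gives $n\omega_n(2r_n)=O(\log n/\log\log n)$. In both cases
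$$n\,\omega_n(2r_n)=o(b_n). \tag{15}$$
The same lemma gives $n^{1/2}\omega_n(\rho_n)=O((\log n)^{-3/2})$. By (1), (5), (B) and $\|\alpha_n\|_M=O(\ell_n)$, it follows that
$$|Z_n(u)-Z_n(u_0)|=o(1/\log n)\quad\text{when }|Q(u)-Q(u_0)|\le\rho_n .$$
For such $u,u_0\in K$, and any $y\in\mathcal T_n$ within $r_n$ of $Q(u)$, equations (12), (13) and (15) now give
$$nD(Q(u))R_n(u)=-T_n(y,Z_n(u_0))+o(b_n). \tag{16}$$

*Step 2: Reduction to a statement uniform in the displacement.* Put
$$\Lambda(y,v,a)=\begin{cases}2\kappa(y)\,|v|\,|a|^{1/2},&d=1,\\ \kappa(y)\{\frac\pi8(|v|^2|a|^2+2\langle v,a\rangle^2)\}^{1/2},&d=2.\end{cases}$$
Then $\Gamma(u,a)=\sup_{|w|=1}\Lambda(Q(u),D(Q(u))^{-1}w,a)$.

We claim that for each $\varepsilon>0$, for all large $n$, all unit $v$ and all $|a|\le\log n$,
$$b_n^{-1}|\langle v,T_n(y,a)\rangle|\le\Lambda(y,v,a)+\varepsilon(1+|a|^{d/2}),\qquad y\in\mathcal T_n, \tag{17}$$
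$$\max_{y\in\mathcal T_n\cap B(y_0,\rho_n)}b_n^{-1}|\langle v,T_n(y,a)\rangle|\ge\Lambda(y_0,v,a)-\varepsilon(1+|a|^{d/2}),\qquad y_0\in M_0. \tag{18}$$
Since these bounds are uniform, they apply to random $v$, $a$ and $y_0$. By (13), $\|Z_n\|_K\le\log n$ eventually.

The upper bound in (7) follows from (17) and (16) with $u_0=u$. For the lower bound, fix $u_0\in K$ and put $y_0=Q(u_0)$ and $a=Z_n(u_0)$. Take $v$ proportional to $D(y_0)^{-1}w$, where $w$ attains $\Gamma(u_0,a)$. Let $y$ attain the maximum in (18), and apply (16) with $u=G(y)\in K$. By (17) and (B), replacing $D(y)^{-1}$ by $D(y_0)^{-1}$ costs $o(b_n(1+|a|^{d/2}))$. Hence
$$n\Delta_n(K)/b_n\ge\Gamma(u_0,a)-C\varepsilon(1+|a|^{d/2}).$$
Taking the supremum over $u_0$ gives (7).

It remains to prove the claim. By (15), we may take $\delta=n^{-1/2}a$ in $r_n\mathbb Z^d\setminus\{0\}$, with $|\delta|\le4\bar n^{-1/2}\log\bar n$. By Lemma A.3, we may replace $\alpha_n$ by $\hat\alpha_n$ in $T_n$. Fix $\theta=1/2-\eta$ with $\eta\in(0,1/4)$, and let $W_n$ be the field in Theorem A.1.

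*Step 3: The case $d=1$.* The $O(\log^2n)$ functions
$$\psi_\delta=\{S(\cdot+\delta)-S\}/(2|\delta|^{1/2})$$
satisfy the hypotheses of Theorem A.1, since translates by at least $n^{-\theta}$ have disjoint supports. We have $T_n(y,a)=2n^{1/4}|a|^{1/2}W_n(y,\psi_\delta)$. Taking $\eta$ small gives (17) and (18).

*Step 4: The case $d=2$.* We linearize the increment of $S$ on intermediate scales. Put
$$\Pi_n(x)=\nabla S(x)\,1\{\bar n^{-\theta}<|x|\le\rho_n\},\qquad \zeta_\delta(x)=S(x+\delta)-S(x)-\Pi_n(x)\delta .$$
For large $n$, $|\zeta_\delta|\le2$. Let $\bar\delta=(1+|a|)n^{-1/2}$. The contributions to $H(|\zeta_\delta(y-\cdot)|^2)$ are as follows.

- On $|x|\le\bar n^{-\theta}$, (11) and the bounded density give $C\bar\delta^2(1+\eta\log n)$.
- On $\bar n^{-\theta}<|x|\le\rho_n$, we have $|\zeta_\delta(x)|\le C|\delta|^2|x|^{-2}$, which gives $C|\delta|^4n^{2\theta}=o(\bar\delta^2)$.
- On $|x|>\rho_n$, (11) and (A$_2$) give $C\bar\delta^2\log\log n$.

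For large $n$ the total is at most $C\eta\,\bar\delta^2\log n$, with $C$ independent of $\eta$. Apply Lemma A.1 with $x=10\log n$ and $\lambda=\lambda_0/(1+|a|)$, where $\lambda_0=\frac14\log(1/\eta)$. There are at most $n^{1+o(1)}$ pairs $(y,\delta)$, so eventually
$$n\,|(\hat H_n-H)(\zeta_\delta(y-\cdot))|\le C(\lambda_0^{-1}+\eta^{1/2}\lambda_0)(1+|a|)\log n .$$
The coefficient tends to 0 with $\eta$. We may therefore replace $T_n(y,a)$ by $\Xi_n(y)a$, where
$$\Xi_n(y)=mn^{1/2}(\hat H_n-H)(\Pi_n(y-\cdot)).$$

For unit vectors $v,w$ put $g=\langle v,\Pi_nw\rangle$. In the plane $\nabla S(x)=|x|^{-1}\omega\omega^\top$, where $\omega$ is a unit vector orthogonal to $x$. Also
$$\int_{|\omega|=1}\langle v,\omega\rangle^2\langle w,\omega\rangle^2\,d\omega=\frac\pi4(1+2\langle v,w\rangle^2)=:c_{v,w}.$$
Hence
$$\int g^2=c_{v,w}\log(\rho_n\bar n^\theta)\sim c_{v,w}\,\theta\log n .$$
For $0<|z|\le1$ we have
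$$\int g(x)g(x+z)\,dx\le4\pi+c_{v,w}\log(2/|z|).$$
Indeed, $|g(x)|\le1/|x|$, so each of the discs $|x|\le|z|/2$ and $|x+z|\le|z|/2$ contributes at most $2\pi$. By the Cauchy-Schwarz inequality, the rest contributes at most $\int_{|x|>|z|/2}g^2$.

Thus Theorem A.1 applies to the functions $\psi=g/\|g\|_{L^2}$, with $v,w$ in a $(1/\log\bar n)$-net of the circle. We have $\langle v,\Xi_n(y)w\rangle=\|g\|_{L^2}W_n(y,\psi)$ and $\Lambda(y,v,w)=\kappa(y)(c_{v,w}/2)^{1/2}$. Therefore
$$|\langle v,\Xi_n(y)w\rangle|\le\{\Lambda(y,v,w)+o(1)\}\log n,\qquad y\in\mathcal T_n,$$
$$\max_{y\in\mathcal T_n\cap B(y_0,\rho_n)}\langle v,\Xi_n(y)w\rangle\ge\{2\theta\,\Lambda(y_0,v,w)-o(1)\}\log n,\qquad y_0\in M_0 .$$
The first bound implies $|\Xi_n(y)|=O(\log n)$, so both extend from the net to all unit $v,w$. Taking $w=a/|a|$ and $\eta$ small proves (17) and (18). ■

## Appendix A: Probability inequalities and limit theorems for the sign process

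Let $\tilde H_k$ stand for either $H_k$ or $\hat H_k$. In the first case put $N=\lfloor n/m\rfloor$ and $\mathcal V(g)=H(g^2)$. In the second put $N=n$ and
$$\mathcal V(g)=E\{H_X(g)^2\}=E\{g(Y)g(Y')\}\le H(g^2).$$
Vector-valued functions are treated coordinatewise. We start with a Bennett-type inequality, based on the averaging device of Hoeffding (1963).

**Lemma A.1** *Let $|g|\le b$, $\mathcal V(g)\le\sigma^2$, $n\ge m$ and $x,\lambda>0$. With probability at least $1-2e^{-x}$,*
$$\sup_{k\ge n}|(\tilde H_k-H)(g)|\le\frac x{\lambda N}+\frac12\lambda\sigma^2e^{\lambda b}. \tag{A.1}$$
*For $\lambda=\min\{b^{-1},\sigma^{-1}(x/N)^{1/2}\}$, the right side is at most $C\{\sigma(x/n)^{1/2}+bx/n\}$.*

In Lemmas A.2–A.4, (A$_\gamma$) is assumed and $M\subset\mathbb V$ is compact. For $0<r\le1$ put
$$\sigma^2(r)=\begin{cases}r^2,&\gamma>2,\\ r^2\log(e/r),&\gamma=2,\\ r^\gamma,&\gamma<2.\end{cases}\tag{A.2}$$
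Summing (11) over dyadic annuli gives
$$H(|S(y-\cdot)-S(z-\cdot)|^2)\le C\sigma^2(r)\le Cr,\qquad y,z\in M,\ |y-z|\le r. \tag{A.3}$$
Write $F_k(y)=(\tilde H_k-H)(S(y-\cdot))$, and define $F_k^{(j)}$ in the same way from $S^{(j)}$.

**Lemma A.2** *Let $n\ge\max(m,3)$, $1\le t\le n$ and $\lambda>0$. Each of the following bounds holds for all $k\ge n$ simultaneously, with probability at least $1-Ce^{-t}$.*

(a) *For given $0<\rho\le1$,*
$$\sup_{y\in M}(\tilde H_k+H)(B(y,\rho))\le C\Big\{\rho^\gamma e^{2\lambda}+\frac{t+\log(1/\rho)}{\lambda n}\Big\}.$$
*For $\rho=n^{-\beta}$ with fixed $\beta>1/\gamma$, the bound may be taken to be $C(1+t/\log n)/n$.*

(b) *$|F_k(y)-F_k(z)|\le C(1+t/\log n)/n$ for all $y,z\in M$ with $|y-z|\le n^{-3}$.*

(c) *For given $n^{-1}\le r\le1$ and all $y,z\in M$ with $|y-z|\le r$,*
$$|F_k(y)-F_k(z)|\le C\Big\{\frac{t+\log n}{\lambda n}+\lambda e^{2\lambda}\sigma^2(r)+\frac{1+t/\log n}n\Big\}.$$
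*In particular the bound may be taken to be $C[\sigma(r)\{(t+\log n)/n\}^{1/2}+(t+\log n)/n]$.*

(d) *For all $j\ge0$,*
$$\|F_k^{(j)}\|_M+2^{-j}\|\nabla F_k^{(j)}\|_M\le C\Big\{2^{-j\gamma/2}\Big(\frac{t+j}n\Big)^{1/2}+\frac{t+j}n\Big\}.$$
*If $\tilde H_k=\hat H_k$ and* (C) *holds, $\gamma$ may be replaced here by $\gamma'$.*

(e) *$\|F_k\|_M\le C(t/n)^{1/2}$.*

**Lemma A.3** *Put $e_n=\alpha_n-\hat\alpha_n$. Almost surely $\|e_n\|_M=O(n^{-1}\log n)$, and*
$$\sup\{|e_n(y)-e_n(z)|:y,z\in M,\ |y-z|\le n^{-1/3}\}=O(n^{-1}).$$

**Lemma A.4** (a) *In $\ell^\infty(M)$, $n^{1/2}\alpha_n$ converges weakly to a centered continuous Gaussian process with the covariance of $mH_X(S(y-\cdot))$. Almost surely $\alpha_n/\ell_n$ is relatively compact with limit set $\{A_\phi:\phi\in\mathcal B\}$.*

(b) *Assume* (C)*, fix $\beta\in(1/\gamma',1/2)$, and put $J_n=\lceil\beta\log_2n\rceil$. Then $H_X(|y-\cdot|^{-1})\in L^2$ for $y\in\mathbb V$, and $A_\phi\in C^1(\mathbb V)$ with $\nabla A_\phi(y)=mE\{\phi(X)\nabla S(y-Y)\}$. Almost surely $\|\hat\alpha_n-\hat\alpha_{n,J_n}\|_M=O(n^{-1})$, and $\ell_n^{-1}(\alpha_n,\nabla\hat\alpha_{n,J_n})$ is relatively compact in $\ell^\infty(M)$ with limit set $\{(A_\phi,\nabla A_\phi):\phi\in\mathcal B\}$.*

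The last result supplies the constant in Theorem 1.3. We keep the notation (14) and the nets $\mathcal T_n$.

**Theorem A.1** *Assume* (A$_d$) *and* (D)*, let $M_0\subset\mathbb V$ be compact and $s$-regular, and let $0<\theta<1/2$. Let $\Psi_n$ be a set of $O(\log^2n)$ functions, depending only on $\bar n$. Suppose that each $\psi\in\Psi_n$ is supported in $B(0,\rho_n)$, that $\int\psi^2=1$ and $|\psi|\le Cn^\theta$, and that*
$$\int\psi(x)\psi(x+z)\,dx\le\frac{\log(1/|z|)}{\theta\log n}+o(1) \tag{A.4}$$
*uniformly in $\psi\in\Psi_n$ and $n^{-\theta}\le|z|\le1$. Put $W_n(y,\psi)=mn^{1/2}(\hat H_n-H)(\psi(y-\cdot))$. Then almost surely, uniformly in $\psi\in\Psi_n$ and in the points shown,*
$$|W_n(y,\psi)|\le\{\kappa(y)+o(1)\}(\log n)^{1/2},\qquad y\in\mathcal T_n, \tag{A.5}$$
$$\max_{y\in\mathcal T_n\cap B(y_0,\rho_n)}W_n(y,\psi)\ge\{(2\theta)^{1/2}\kappa(y_0)-o(1)\}(\log n)^{1/2},\qquad y_0\in M_0. \tag{A.6}$$

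The comparison with a branching random walk used for (A.6) is borrowed from the theory of Gaussian log-correlated fields; see Bolthausen, Deuschel and Giacomin (2001) and Bramson and Zeitouni (2012).

Our proofs use the Sudakov-Fernique and Gaussian concentration inequalities (Ledoux and Talagrand, 1991, Chapter 3), and four further published results.

- **(R1)** (Arcones and Giné, 1993, Proposition 2.3(c).) Let $U_n$ be a completely degenerate U-statistic of order $l$, whose kernel is bounded by $b$ and has second moment at most $\sigma^2$. Then for $x>0$,
$$\Pr\{|U_n|>C_ln^{-l/2}(\sigma x^{l/2}+bn^{-1/2}x^{(l+1)/2})\}\le C_le^{-x}.$$
- **(R2)** (Ledoux and Talagrand, 1991, Chapters 8 and 10.) Let $\xi(X)$ be bounded and centered in a separable Hilbert space. It satisfies the central limit theorem. Also $(n\ell_n)^{-1}\sum_{i\le n}\xi(X_i)$ is almost surely relatively compact with limit set $\{E\phi(X)\xi(X):\phi\in\mathcal B\}$.
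- **(R3)** (Chernozhukov, Chetverikov and Kato, 2017, Proposition 2.1.) Let $\xi_i$ be i.i.d. centered vectors in $\mathbb R^p$, with coordinates bounded by $b\ge1$ and variances in a fixed interval $[c_1,c_2]\subset(0,\infty)$. On any rectangle, the law of $n^{-1/2}\sum_{i\le n}\xi_i$ differs from the centered Gaussian law with the same covariance by at most $C\{b^2\log^7(pn)/n\}^{1/6}$.
- **(R4)** (Biggins, 1976.) The maximum at depth $k$ of a $\nu$-ary branching random walk with standard normal steps is almost surely asymptotic to $k(2\log\nu)^{1/2}$. By Gaussian concentration, so is its expectation.

**Proof of Lemma A.1.** We have $e^z\le1+z+z^2e^{|z|}/2$. So a variable $\xi$ with $|\xi|\le b$ and $E\xi^2\le\sigma^2$ satisfies $\log Ee^{\pm\lambda(\xi-E\xi)}\le\lambda^2\sigma^2e^{\lambda b}/2$.

Now $\hat H_n(g)$ is a mean of $N$ such i.i.d. variables, and $H_n(g)$ is an average over permutations of such means. By Jensen's inequality,
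$$E\exp\{\pm\lambda N(\tilde H_n-H)(g)\}\le\exp\{N\lambda^2\sigma^2e^{\lambda b}/2\}.$$
The sequence $(\tilde H_k(g))_{k\ge n}$ is a reverse martingale, so Doob's inequality gives (A.1). ■

**Proof of Lemma A.2.** (a) Cover $M$ by $O(\rho^{-d})$ balls of radius $\rho$ centered in $M$. Apply (A.1) to the indicators of the doubled balls, with $x=t+d\log(1/\rho)$. For the special case take $\lambda=\frac12(\beta\gamma-1)\log n$.

(b) By (11), $|S(y-\cdot)-S(z-\cdot)|\le2\cdot1_{B(y,n^{-2})}+2/n$. Apply (a) with $\beta=2$.

(c) By (b), it suffices to consider pairs at distance at most $3r$ in an $n^{-3}$-net of $M$. There are $O(n^{6d})$ of them. Apply (A.1) and (A.3) with $b=2$ and $x=t+6d\log n$.

(d) Let $\varphi$ be a coordinate of $S^{(j)}$ or of $2^{-j}\nabla S^{(j)}$. For $i\ge0$ take a net of $M$ with mesh $2^{-i-j}$ and $O(2^{d(i+j)})$ points. For $i\ge1$, link each point $y$ of the $i$th net to a nearest point $y'$ of the preceding one.

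The function $g=\varphi(y-\cdot)-\varphi(y'-\cdot)$ is bounded by $C2^{-i}$. For $j\ge1$ it is supported in $B(y,2^{2-j})$. So, for all $j$,
$$\mathcal V(g)\le C4^{-i}2^{-j\gamma}.$$
If $\tilde H_k=\hat H_k$ and (C) holds, this is true with $\gamma'$ for $\gamma$. The same bounds hold at level $i=0$ for $g=\varphi(y-\cdot)$.

Apply the second form of Lemma A.1 to all these functions, with $x=t+(d+1)(i+j)$. The exceptional probabilities sum over $i$ and $j$ to at most $Ce^{-t}$. Summing the bounds over $i$ and using continuity in $y$ proves (d).

(e) Let $J\ge0$ be least with $2^{-J}\le(t/n)^{1/2}$. Use (d) for $j\le J$, and (a) with $\lambda=1$ for $S-S_J$. This gives
$$\|F_k\|_M\le C\{(t/n)^{1/2}+(J+1)(t+J)/n\}.$$
The last term is at most $C(t/n)\log^2(en/t)\le C(t/n)^{1/2}$. ■

**Proof of Lemma A.3.** Let $|g|\le2$. The symmetrization of $g\circ h$ has first Hoeffding projection $H_x(g)-H(g)$. Thus $(H_n-H)(g)-m(\hat H_n-H)(g)$ is a fixed linear combination of completely degenerate U-statistics of orders $2,\dots,m$. Their kernels are bounded and have second moments at most $H(g^2)$.

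By (R1), for any fixed $A$ this difference is at most
$$C_An^{-1}\{H(g^2)^{1/2}\log n+1\}$$
with probability $1-O(n^{-A})$. Apply this to $S(y-\cdot)$ and to $S(y-\cdot)-S(z-\cdot)$, for $y,z$ in an $n^{-3}$-net with $|y-z|\le3n^{-1/3}$. For the differences, (A.3) gives $H(g^2)\le Cn^{-1/3}$. The Borel-Cantelli lemma, and Lemma A.2(b) with $t=2\log n$, complete the proof. ■

**Proof of Lemma A.4.** Fix $J$. The random function $y\mapsto m(H_X-H)(S_J(y-\cdot))$ is bounded in the $L^2$-Sobolev space of order $d+2$ on a ball containing $M$. This Hilbert space embeds continuously in $C^1$. So (R2) gives the central limit theorem and the compact law of the iterated logarithm for $\hat\alpha_{n,J}$ in $C^1$. The limit set consists of the functions
$$A_{\phi,J}(y)=mE\{\phi(X)S_J(y-Y)\},\qquad\phi\in\mathcal B .$$

(a) Let $t\le\log n$. Use Lemma A.2(d) for $J<j\le\lceil2\log_2n\rceil$, and Lemma A.2(a) for the remaining part of $S$. With probability at least $1-Ce^{-t}$,
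$$\sup_{k\ge n}\|\hat\alpha_k-\hat\alpha_{k,J}\|_M\le\varepsilon_J(t/n)^{1/2}+Cn^{-1}\log^2n, \tag{A.7}$$
where $\varepsilon_J\to0$. With $t$ fixed, this and Lemma A.3 give asymptotic equicontinuity of $n^{1/2}\alpha_n$, and hence weak convergence.

With $n=2^i$ and $t=2\log i$, they give $\limsup_n\ell_n^{-1}\|\alpha_n-\hat\alpha_{n,J}\|_M\le C\varepsilon_J$ almost surely. By the Cauchy-Schwarz inequality, $\|A_\phi-A_{\phi,J}\|_M\le C2^{-J\gamma/2}$ uniformly in $\phi\in\mathcal B$.

Letting $J\to\infty$ shows that $\alpha_n/\ell_n$ is totally bounded, with limit set the closure of $\{A_\phi:\phi\in\mathcal B\}$. That set is already closed, being the image of the weakly compact set $\mathcal B$ under a bounded linear map.

(b) By (C), $2^jH_X(B(y,2^{-j}))$ has $L^2$ norm $O(2^{j(1-\gamma'/2)})$, which is summable in $j$. This gives the square integrability of $H_X(|y-\cdot|^{-1})$. It also shows that $\nabla A_{\phi,J}$ converges locally uniformly in $\mathbb V$ and uniformly in $\phi$. Dominated convergence identifies the limit.

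Each coordinate $g$ of $(S-S_{J_n})(y-\cdot)$ has $|g|\le1$ and $\mathcal V(g)\le Cn^{-\beta\gamma'}$ for $\tilde H_k=\hat H_k$. Apply (A.1) with $\lambda=\frac12(\beta\gamma'-1)\log n$ and $x=(3d+2)\log n$. This gives $\hat\alpha_n-\hat\alpha_{n,J_n}=O(n^{-1})$ almost surely on an $n^{-3}$-net. The bound extends to $M$ by Lemma A.2(b) and $|\nabla S_{J_n}|\le Cn^\beta$.

Finally, for $t\le\log n$, Lemma A.2(d) with exponent $\gamma'$ gives, with probability at least $1-Ce^{-t}$,
$$\max_{n\le k\le2n}\|\nabla\hat\alpha_{k,J_k}-\nabla\hat\alpha_{k,J}\|_M\le\varepsilon_J(t/n)^{1/2}+Cn^{\beta-1}\log n,$$
again with $\varepsilon_J\to0$. Since $\beta<1/2$, the argument following (A.7) applies to the pair $(\alpha_n,\nabla\hat\alpha_{n,J_n})$. ■

**Proof of Theorem A.1.** Fix $\varepsilon>0$. We first prove (A.5) and (A.6), with $C\varepsilon$ in place of $o(1)$, outside events of probability $O(n^{-c})$ for some $c>0$.

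*Variances.* Let $g$ be bounded and supported in $B(y_0,2\rho_n)$, with $y_0\in M_0$. Since $(Y,Y')$ is exchangeable,
$$\Big|E\{g(Y)g(Y')\}-\int g^2\tau\Big|\le E\{g(Y)^2;\ 0<|Y-Y'|\le4\rho_n\}=\int g^2(\tau_{4\rho_n}-\tau).$$
Also $H(g)^2\le C\rho_n^d\int g^2$. By (D), uniformly in $g$ and $y_0$, both $E\{H_X(g)^2\}$ and $\operatorname{Var}H_X(g)$ equal
$$\{\tau(y_0)+o(1)\}\int g^2. \tag{A.8}$$

*Upper bound.* There are at most $n^{s/2+o(1)}$ pairs $(y,\psi)$. Apply (A.1) with
$$\sigma^2=\tau(y)+\varepsilon^2,\qquad x=(s/2+\varepsilon^2)\log n,\qquad\lambda=\sigma^{-1}(2x/n)^{1/2}.$$
Since $\lambda n^\theta\to0$, its right side is $(1+o(1))\sigma(2x/n)^{1/2}$. A union bound gives the upper estimate.

*Lower bound.* It suffices to treat $y_0$ in a $\rho_n/2$-net of $M_0$, using balls of radius $\rho_n/2$. The number of pairs $(y_0,\psi)$ is then bounded by a power of $\log n$, so we may fix one pair. We may also assume $\kappa(y_0)\ge\varepsilon$, since otherwise the bound on $|W_n|$ suffices. Put $v_0=m^2\tau(y_0)$.

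Fix a large $L\ge8$. By $s$-regularity we can build a tree in $M_0$, rooted at $y_0$, in which every node has $\nu=\lfloor c(L/8)^s\rfloor\ge2$ children. The children of a node at level $l$ lie within $\rho_nL^{-l}/8$ of it and are $\rho_nL^{-l-1}$-separated. All descendants of that node then lie within $\rho_nL^{-l}/4$ of it.

Stop at the largest depth $k$ with $\rho_nL^{-k}\ge4n^{-\theta}$, so that $k\log L\sim\theta\log n$. Move each leaf to a point of $\mathcal T_n$ within distance $r_n=o(n^{-\theta})$. The leaves now lie in $B(y_0,\rho_n/2)$. Two leaves $y,z$ whose last common ancestor is at level $l<k$ satisfy
$$|y-z|\ge\rho_nL^{-l-1}/4\ge n^{-\theta}.$$

Let $(\mathcal G_y)$ be the centered Gaussian vector with the covariance of $W_n(\cdot,\psi)$ on the leaves. By (A.4) and (A.8), there are $\varepsilon_n\downarrow0$ such that
$$E\mathcal G_y^2=v_0+o(1),\qquad E(\mathcal G_y-\mathcal G_z)^2\ge2v_0(1-l/k)-2\varepsilon_n .$$
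The quantity $2v_0(1-l/k)$ is the increment variance of the branching random walk on our tree with $N(0,v_0/k)$ steps.

Add independent $N(0,\varepsilon_n)$ variables to the $\mathcal G_y$. This changes the expected maximum by $o((\log n)^{1/2})$, and makes the increment variances dominate those of the walk. The Sudakov-Fernique inequality and (R4) give
$$E\max_y\mathcal G_y\ge(2v_0k\log\nu)^{1/2}-o((\log n)^{1/2}).$$
Since $\log\nu/\log L\to s$ as $L\to\infty$, for large $L$ the right side is eventually at least $\{(2\theta)^{1/2}\kappa(y_0)-\varepsilon\}(\log n)^{1/2}$.

By Gaussian concentration, the maximum falls below its mean by more than $\varepsilon(\log n)^{1/2}$ with probability $O(n^{-c})$. By (R3) with $b=Cn^\theta$, passing from $\mathcal G$ to $W_n$ changes this probability by $O((n^{2\theta-1}\log^7n)^{1/6})$. This proves the lower estimate.

*Almost sure form.* In each block $[2^i,2^{i+1})$ choose $i$ nearly equally spaced integers $n'$, starting with $2^i$. Since $\sum_ii2^{-ci}<\infty$, both estimates hold almost surely for all large $n'$.

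For any $n$, let $n'\le n$ be the nearest chosen integer below it. The nets and the functions $\psi$ are the same for $n$ and $n'$. The difference $n^{1/2}W_n-(n')^{1/2}W_{n'}$ is a sum of $O(n/\log n)$ independent centered terms, which have bounded variances and are bounded by $Cn^\theta$. By Bernstein's inequality and a union bound, it is $O(n^{1/2})$ uniformly in $(y,\psi)$, outside an event of probability $O(n^{-2})$.

Hence almost surely $W_n=(1+o(1))W_{n'}+O(1)$ uniformly. Letting $\varepsilon\downarrow0$ along a sequence gives (A.5) and (A.6). ■
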